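# Benign Overfitting of Gaussian Kernel Interpolation in Arbitrarily Slowly Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel method that interpolates noisy labels can be consistent if the dimension $d$ grows with the sample size $n$. For the Gaussian kernel, the known rigorous examples take $d$ polynomial in $n$, and non-rigorous calculations reach $d=\exp(\sqrt{\log n})$. We consider data with a bounded density on the sphere $\mathbb S^d$, where $d\le\log_2n$. We show that, with a tuned bandwidth, Gaussian kernel interpolation is consistent as soon as $d\to\infty$, however slowly. We also determine what tuning can achieve in a large fixed dimension. For uniform data, target $f$ and noise variance $\sigma^2$, the smallest excess risk over all bandwidths is, for large $n$, equal to $3\cdot2^{-2/3}\|f\|^{2/3}\sigma^{4/3}2^{-d/3}$ up to a relative error that is exponentially small in $d$. The results concern the true expected risk and use no universality assumption.

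## 1 Introduction

Kernel regression is usually trained with a ridge penalty, which keeps the model from fitting the noise in the labels. In high dimensions the penalty can often be removed. The model then reproduces every noisy label and still approaches the optimal predictor. This behavior is called benign overfitting [3, 13]. It depends on the dimension of the data, and a basic question is how large that dimension has to be.

We study this question for the Gaussian kernel $k(x,x')=\exp(-\beta\|x-x'\|_2^2/2)$, whose bandwidth is $\beta^{-1/2}$. Let $x_1,\dots,x_n$ be independent samples from a distribution $P$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Let $y_j=f(x_j)+e_j$, where the $e_j$ are i.i.d., independent of the inputs, and have mean zero and variance $\sigma^2$. With $\mathbf K_{i,j}=k(x_i,x_j)$, the minimum-norm interpolant and its excess risk are
$$\hat f=\sum_{j=1}^n(\mathbf K^{-1}\mathbf y)_j\,k(\cdot,x_j),\qquad \mathcal R=\mathbb E\|\hat f-f\|_{L^2(P)}^2=\mathcal B+\sigma^2\mathcal V .$$
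Here the bias $\mathcal B$ is the risk without noise, and the variance $\mathcal V$ is the risk when $f=0$ and $\sigma=1$.

The first positive results for kernel interpolation took $d$ proportional to $n$ [13]. Polynomial scalings $n\asymp d^\gamma$ were treated in [14, 8, 4, 23], and a non-asymptotic theory was developed in [18]. In these analyses, the high-frequency part of $\mathbf K$ is comparable to a multiple of the identity and acts as a ridge penalty. In fixed dimension the picture is different. In [20], the Laplace kernel was shown to be inconsistent for every bandwidth when $d$ is fixed and odd; see also [6, 5]. In [9], consistency in fixed dimension was recovered by adding a narrow spike to the kernel.

The range between fixed and polynomial dimension has mostly been studied through risk predictions that treat the kernel's eigenfunctions as Gaussian variables [22]. These predict a diverging risk for the Gaussian kernel at fixed bandwidth and dimension [15]. In [16], the authors ask what bandwidth tuning can achieve and how slowly the dimension may grow. For the predicted risk, they obtain inconsistency in fixed dimension and consistency at $d=\exp(\sqrt{\log n})$. Under a lower bound on the eigenvalues, they also obtain inconsistency at $d=\log_2n$.

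### 1.1 Our Contributions

We answer both questions for the true risk. First, any diverging dimension $d\le\log_2n$ gives benign overfitting for an explicit bandwidth. Second, in large fixed dimension the optimally tuned risk is an explicit multiple of $2^{-d/3}$, with a matching lower bound over all bandwidths. Both results allow non-uniform densities.

The main difficulty is that, when $d$ grows slowly, the sample contains tight clusters and the smallest eigenvalue of $\mathbf K$ tends to zero. We split the sample into separated sets, apply Gershgorin's theorem to each, and multiply the resulting interpolants. This gives bounds on $\mathbf K^{-1}$ that are uniform in $n$.

### 1.2 Notation

Set $D=d+1$. Let $\mu$ be the uniform distribution on $\mathbb S^d$ and let $|\mathbb S^d|$ be the surface area. We assume that $P$ has a density $p\le A$ with respect to $\mu$. The norms of $L^2(P)$ and $L^2(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_\mu$, and the integral operators of $k$ on these spaces are $T$ and $T_\mu$.

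The spherical harmonics of degree $\ell$ form an eigenspace of $T_\mu$, with eigenvalue $\lambda_\ell$ and dimension $N_\ell$. We write $J_\ell=N_0+\dots+N_\ell$, and $f_\ell$ is the degree $\ell$ component of $f$. The vector of sample values of a function $g$ is $g(X)$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The letters $c,C,d_0$ denote positive universal constants that may change between occurrences.

## 2 Summary of Main Results

We parameterize the bandwidth by the ratio
$$M=\frac{n}{|\mathbb S^d|}\left(\frac{2\pi}{\beta}\right)^{d/2}.$$
For uniform data and large $\beta$, this is approximately the expected off-diagonal row sum of $\mathbf K$.

### 2.1 Interpolation with a Tuned Bandwidth

**Theorem 2.1 (Benign Overfitting in Growing Dimension).** *Suppose that $p\le A$ and $f\in L^2(\mu)$. If*
$$d_0\le d\le\log_2n,\qquad AM=e^{d/8},$$
*then, with $\ell_0=10^{-4}d\,n^{1/d}$,*
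$$\mathcal R\le 2A\sum_{\ell>\ell_0}\|f_\ell\|_\mu^2+Ae^{-cd}\|f\|_\mu^2+\sigma^2e^{-d/5}.$$

**Theorem 2.2 (The Optimally Tuned Risk).** *There is a universal $c_0>0$ with the following property. Fix $d\ge d_0$, $p$, $f$ and $\sigma$ such that*
$$A^{-1}\le p\le A,\qquad A^{-1}\le\|f\|/\sigma\le A,\qquad A\le e^{c_0d},$$
*and define*
$$\mathcal R_*=\frac{3}{2^{2/3}}\left(\int\frac{f^2}{p}\,d\mu\right)^{1/3}\left(\sigma^2\int p^2\,d\mu\right)^{2/3}2^{-d/3}.$$
*Then*
$$(1-e^{-cd})\mathcal R_*\le\liminf_{n\to\infty}\,\inf_{\beta>0}\mathcal R\le\limsup_{n\to\infty}\,\inf_{\beta>0}\mathcal R\le(1+e^{-cd})\mathcal R_* .$$

Together, the theorems characterize benign overfitting in this range. Fix $A$ and $\sigma>0$. For each $d$, take a density with $A^{-1}\le p\le A$ and a target with $\|f\|=1$ and $\|\nabla f\|_\mu=O(\sqrt d)$. The sum in Theorem 2.1 is at most $\|\nabla f\|_\mu^2/\ell_0^2=O(1/d)$. Thus, for dimensions $d_n\le\log_2n$ that exceed a constant depending on $A$ and $\sigma$,
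$$\inf_{\beta>0}\mathcal R\to0\quad\text{if and only if}\quad d_n\to\infty .$$

### 2.2 The Risk at Narrow Bandwidths

Both upper bounds come from a formula that holds for every sample size and every target.

**Theorem 2.3 (Risk at Narrow Bandwidths).** *Suppose that $p\le A$ and $f\in L^2(P)$. If*
$$d\ge d_0,\qquad AM\le e^{d/8},\tag{2.1}$$
*then*
$$\Big|\mathcal B-\|(I+nT)^{-1}f\|^2\Big|\le e^{-cd}\,\|(I+nT)^{-1}f\|^2,$$
$$\big|\mathcal V-n\operatorname{tr}T^2\big|\le e^{-cd}(1+AM)\,2^{-d/2}.$$

For uniform data and large $n$, the leading terms give the risk $\|f\|^2(1+M)^{-2}+\sigma^2M2^{-d/2}$. Both summands are small when $1\ll M\ll2^{d/2}$. They balance at $M\asymp2^{d/6}$, which satisfies (2.1). In this range $\mathbf K$ is far from diagonally dominant, so the proof first compares it with a matrix of smaller bandwidth.

### 2.3 Comparison with Similar Results

Theorem 2.1 replaces the polynomial growth of $d$ in [14, 8, 4, 23], and the growth $\exp(\sqrt{\log n})$ predicted in [16], by any divergence. It includes $d=\log_2n$. This does not contradict the negative result of [16], which assumes that the leading eigenvalues, up to an index comparable to $n$, are at least a constant times $1/n$. At our bandwidth only $e^{-cd}n$ eigenvalues are that large. In contrast to [9], the kernel is not modified.

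Several tools are borrowed. The use of Gershgorin's theorem for Gaussian kernel matrices of separated points follows [10] and [7, Section 4]. Lemma 3.1 is a minorant argument in the style of Ingham [11], and bounds like Corollary 3.2 are known from [19]. Multiplying interpolants to handle a union of separated sets goes back to Kahane [12]. The splitting into low and high frequencies is standard [3, 4], and the quantity $\mathcal D_\ell$ in Section 3.4 is a form of the learnability of [22]. The new estimates are Theorems 3.4 and 3.5, which control $\mathbf K^{-1}$ for a random sample with no lower bound on its separation.

## 3 Theoretical Analysis

Throughout this section, $d$ exceeds a sufficiently large universal constant. Write $u_{ij}=\beta\|x_i-x_j\|_2^2/2$. For $a>0$, let $\mathbf G_a$ have entries $e^{-au_{ij}}$, so that $\mathbf K=\mathbf G_1$. Let $\mathcal H_a$ be the reproducing kernel Hilbert space of $k^a$. The points are almost surely distinct, so $\mathbf G_a$ is invertible, and $\mathbf y^T\mathbf G_a^{-1}\mathbf y$ is the least squared $\mathcal H_a$ norm of an interpolant of $\mathbf y$. A set is *$s$-separated* if $u_{ij}\ge s$ for all distinct points in it.

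### 3.1 Conditioning with Separated Points

**Lemma 3.1 (Comparison of Bandwidths).** *For any points, any $a>0$ and any $b\ge1$,*
$$\mathbf G_a\succeq(be^{1-b})^{D/2}\Big[\big(1+(b-1)ab\,u_{ij}\big)e^{-ab\,u_{ij}}\Big]_{i,j}.$$

*Proof.* Put $z_j=\sqrt{\beta/2}\,x_j$. For $\mathbf v\in\mathbb R^n$ and $\omega\sim\mathcal N(0,2a\mathbf I_D)$,
$$\mathbf v^T\mathbf G_a\mathbf v=\mathbb E\Big|\sum_jv_je^{\mathrm i\langle\omega,z_j\rangle}\Big|^2 .$$
The density of this law relative to $\mathcal N(0,2ab\mathbf I_D)$ is $b^{D/2}e^{-w}$, where $w=(b-1)\|\omega\|_2^2/(4ab)$. By convexity, $e^{-w}\ge e^{-w_0}(1+w_0-w)$ with $w_0=(b-1)D/2$. Under $\mathcal N(0,2ab\mathbf I_D)$, taking the Laplacian of the characteristic function gives
$$\mathbb E\big[(1+w_0-w)e^{\mathrm i\langle\omega,z\rangle}\big]=\big(1+(b-1)ab\|z\|_2^2\big)e^{-ab\|z\|_2^2}.$$
Substituting these two facts proves the claim. ∎

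**Corollary 3.2 (Separated Points).** *If the points are $s$-separated, $b\ge1$ and $abs\ge4D+2\log b$, then $\mathbf G_a\succeq\frac12e^{-(b-1)D/2}\mathbf I$.*

*Proof.* The bracketed matrix in Lemma 3.1 has unit diagonal. Its other entries are at most $be^{-abu_{ij}/2}$, because $v\le e^{v/2}$. By a volume comparison, at most $(2m+3)^D\le5^{mD}$ indices $j$ satisfy $m^2s\le u_{ij}<(m+1)^2s$. Each off-diagonal row sum is therefore at most $\sum_{m\ge1}(5e^{-2})^{mD}\le1/2$. Gershgorin's theorem completes the proof. ∎

To combine separated sets, define for a finite set $Z$ and $x\notin Z$
$$\Lambda_a(x,Z)=\min\{\|g\|_{\mathcal H_a}^2:\ g(x)=1,\ g|_Z=0\}.$$
This is the diagonal entry at $x$ of the inverse kernel matrix of $Z\cup\{x\}$. Its reciprocal is the squared distance from $k^a(\cdot,x)$ to the span of $\{k^a(\cdot,z)\}_{z\in Z}$. Note that $\Lambda_a(x,\emptyset)=1$.

Restriction to the diagonal is a contraction from $\mathcal H_a\otimes\mathcal H_b$ to $\mathcal H_{a+b}$ [2]. That is,
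$$\Big\|\sum_ig_ih_i\Big\|_{\mathcal H_{a+b}}^2\le\sum_{i,j}\langle g_i,g_j\rangle_{\mathcal H_a}\langle h_i,h_j\rangle_{\mathcal H_b}.\tag{3.1}$$

**Lemma 3.3 (Products of Interpolants).** *For $a,b>0$,*
$$\Lambda_{a+b}(x,Z\cup Z')\le\Lambda_a(x,Z)\,\Lambda_b(x,Z'),\tag{3.2}$$
$$\mathbf G_{a+b}^{-1}\preceq\operatorname{diag}\Big((\mathbf G_a^{-1})_{ii}\sum_je^{-bu_{ij}}\Big).\tag{3.3}$$

*Proof.* For (3.2), multiply the two minimizers and use (3.1). For (3.3), let $g_i\in\mathcal H_a$ be the minimum-norm function with $g_i(x_j)=\delta_{ij}$. The function $\sum_iy_ig_i\,k^b(\cdot,x_i)$ interpolates $\mathbf y$. By (3.1), its squared norm is at most
$$\sum_{i,j}|y_i||y_j|\,\|g_i\|_{\mathcal H_a}\|g_j\|_{\mathcal H_a}e^{-bu_{ij}}\le\sum_iy_i^2\,(\mathbf G_a^{-1})_{ii}\sum_je^{-bu_{ij}}.\qquad∎$$

### 3.2 Conditioning with Clustered Points

The next bound loses a factor $e^{Cd}$, but its constant does not depend on $n$.

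**Theorem 3.4 (Negative Moments).** *If $P=\mu$ and $M\le e^{3d}$, then $\mathbb E\operatorname{tr}\mathbf K^{-2}\le ne^{Cd}$.*

*Proof.* Let $L\ge L_0$ be an integer, where $L_0$ is a large universal constant. Set
$$H=H_L=L(d+\log L),\qquad s=d/\sqrt L,\qquad s'=L^2d .$$
Call $j$ *crowded* if $u_{jj'}<s$ for at least $21$ indices $j'\ne j$. Discard the index $i$ if any of the following holds:

1. at least $L$ crowded indices $j\ne i$ have $u_{ij}<s'$;
2. $\prod_{j\ne i}\max(1,1/u_{ij})>e^H$;
3. $\sum_je^{-u_{ij}/2}>e^H$.

Let $Z$ be the set of remaining points.

*The kernel matrix of $Z$.* Greedy coloring splits the uncrowded points of $Z$ into $21$ classes that are $s$-separated. By the first rule, it splits the crowded points of $Z$ into $L$ classes that are $s'$-separated.

Fix $x_i\in Z$ and remove it from its class. From each nonempty class, set aside a point nearest to $x_i$. By the triangle inequality, the rest of that class together with $x_i$ is $s/4$-separated or $s'/4$-separated, respectively. We bound $\Lambda_a(x_i,\cdot)$ on each piece.

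- For the first $21$ classes, take $a=1/126$. Corollary 3.2 with $b=L$ gives $\Lambda_a\le2e^{LD/2}$.
- For the other $L$ classes, take $a=1/(6L)$. Corollary 3.2 with $b=1$ gives $\Lambda_a\le2$.
- For each of the at most $L+21$ points $x_j$ set aside, take $a=1/(6(L+21))$. Then $\Lambda_a=(1-e^{-2au_{ij}})^{-1}\le4L\max(1,1/u_{ij})$.

Counting empty pieces, these values of $a$ sum to $1/2$. By (3.2) and the second rule,
$$\Lambda_{1/2}(x_i,Z\setminus\{x_i\})\le(2e^{LD/2})^{21}\,2^L(4L)^{L+21}e^H\le e^{12H}.$$
By (3.3) and the third rule, the kernel matrix of $Z$ is at least $e^{-13H}\mathbf I$. Cauchy's interlacing theorem now shows that the number of eigenvalues of $\mathbf K$ below $e^{-13H}$ is at most the number of discarded indices.

*The probability of discarding $i$.* Condition on $x_i$. Lemma A.1 gives
$$n\mathbb P(u_{12}<4s)\le\varepsilon:=L^{-d/5},\qquad n\mathbb P(u_{12}<s')\le\varepsilon^{-10}.$$
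Suppose that the first rule applies. Among the crowded points that it counts, choose a maximal $4s$-separated subset, and call its $r\ge1$ elements centers. The neighborhoods $\{u<s\}$ of the centers are disjoint. Each contains at least $20$ points other than $x_i$ and the centers. By maximality, every other counted point is within $u<4s$ of a center.

Hence at least $q=\max(20r,L-r)\ge10r+L/4$ points, other than $x_i$ and the centers, are within $u<4s$ of a center. By a union bound and $r^q/q!\le e^r$, the first rule has probability at most
$$\sum_{r\ge1}\frac{\varepsilon^{-10r}}{r!}\,\frac{(r\varepsilon)^q}{q!}\le e^e\varepsilon^{L/4}=e^e\exp\left(-\frac{dL\log L}{20}\right)\le e^{-31H}.$$
The last step holds when $d$ and $\log L$ are both at least $1280$.

For the second rule, independence and Lemma A.1 give
$$\mathbb E\prod_{j\ne i}\max(1,1/u_{ij})^{d/4}\le\exp\left(\frac{4M}{d\,\Gamma(d/2)}\right)\le2,$$
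so its probability is at most $2e^{-dH/4}$. For the third rule, (A.3) with $m=40$ gives probability at most $e^{160d-40H}$. Altogether, $i$ is discarded with probability at most $e^{-30H}$.

Since $H_{L+1}\le1.1H_L$, summing over $L$ yields
$$\frac1n\,\mathbb E\operatorname{tr}\mathbf K^{-2}\le e^{26H_{L_0}}+\sum_{L\ge L_0}e^{26H_{L+1}-30H_L}\le e^{Cd}.\qquad∎$$

### 3.3 The Inverse Kernel Matrix at Narrow Bandwidths

We now confine the loss $e^{Cd}$ to a fraction $d^{-cd}$ of the points. Let $\mathbf E$ be the spectral projection of $\mathbf K$ onto its eigenvalues below $1/2$, and put $t=e^{-0.023d}$.

**Theorem 3.5 (Bounds on the Inverse).** *Suppose that $p\le A$ and $AM\le e^{d/8}$. For $g,h\in L^2(P)$ and $\boldsymbol\zeta=\mathbf Kg(X)-h(X)$,*
$$\mathbb E\,\boldsymbol\zeta^T\mathbf K^{-1}\boldsymbol\zeta\le4t^{-1}\,\mathbb E\|\boldsymbol\zeta\|_2^2+nd^{-cd}\big(\|g\|^2+\|h\|^2\big).\tag{3.4}$$
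*Moreover,*
$$\Xi:=\frac1n\,\mathbb E\operatorname{tr}(\mathbf E\mathbf K^{-1})\le65e^{-0.35d}.\tag{3.5}$$

*Proof.* In the first two steps we use a uniform sample of size $n'=\lceil2An\rceil$. Its ratio is at most $3e^{d/8}$.

*Step 1: most points are isolated.* Let $Z$ be the set of points with $\sum_{j\ne i}e^{-1.3u_{ij}}\le1/44$, and let $Y$ be the set of other points. Apply Lemma 3.1 to $Z$ with $a=0.99$ and $b=4/3$. We have $(1+0.44u)e^{-1.32u}\le22e^{-1.3u}$ and $\frac12(\frac13-\log\frac43)<0.0229$. Gershgorin's theorem therefore gives
$$\mathbf G_{0.99}\big|_Z\succeq t\,\mathbf I.\tag{3.6}$$

By (A.2), the probability that $u_{1j}\le\sqrt d$ for some $j\ne1$ is at most $d^{-d/5}$. Given $x_1$, the variables $\xi_j=e^{-1.3u_{1j}}\mathbf 1\{u_{1j}>\sqrt d\}$ are independent and at most $d^{-2}$. Their sum has mean at most $3e^{d/8}1.3^{-d/2}\le3e^{-0.006d}$. Using $e^v\le1+2v$ on $[0,1]$, we get $\mathbb E\exp(d^2\sum_j\xi_j)\le2$. Thus
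$$\mathbb P(x_1\in Y)\le d^{-d/5}+2e^{-d^2/44}\le d^{-cd}.$$

*Step 2: a diagonal bound.* Write $\mathbf G=\mathbf G_{0.01}$, $r_i=\sum_j\mathbf G_{ij}$ and $\phi_i=k^{0.01}(\cdot,x_i)$. The ratio associated with $\mathbf G$ is at most $3e^{d/8}10^d\le e^{3d}$. Theorem 3.4 and (A.3) then give
$$\mathbb E\big[\big((\mathbf G^{-1})_{11}\big)^2\big]\le e^{Cd},\qquad\mathbb E\,r_1^{12}\le e^{Cd}.\tag{3.7}$$

Let $\Pi_Y$ be the orthogonal projection in $\mathcal H_{0.01}$ onto the span of $\{\phi_j:x_j\in Y\}$. Let $W$ be the set of $x_i$ with $\|\Pi_Y\phi_i\|_{\mathcal H_{0.01}}^2>1/2$. Then $Y\subset W$, and $\Lambda_{0.01}(x_i,Y)\le2$ for $x_i\notin W$. By Cauchy–Schwarz,
$$|W|\le2\operatorname{tr}\Big(\Pi_Y\sum_i\phi_i\otimes\phi_i\Big)\le2\sqrt{|Y|}\,\|\mathbf G\|_F .$$
Since $\mathbb E\|\mathbf G\|_F^2\le n'e^{Cd}$, Step 1 implies $\mathbb P(x_1\in W)\le d^{-cd}$.

For $x_i\in Z$, let $g_i\in\mathcal H_{0.99}$ be the minimum-norm function with $g_i(x_j)=\delta_{ij}$ on $Z$. Let $h_i$ attain $\Lambda_{0.01}(x_i,Y)$. Then $F=\sum_{x_i\in Z}y_ig_ih_i$ equals $\mathbf y$ on $Z$ and vanishes on $Y$. By (3.6), the Gram matrix of the $g_i$ is at most $t^{-1}\mathbf I$. Inequality (3.1) and the Schur product theorem give
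$$\|F\|_{\mathcal H_1}^2\le t^{-1}\sum_{x_i\in Z}y_i^2\,\Lambda_{0.01}(x_i,Y).$$

By (3.3), some function equals $\mathbf y$ on $Y$, vanishes on $Z$, and has squared norm at most $\sum_{x_i\in Y}y_i^2(\mathbf G^{-1})_{ii}r_i$. Add the two functions, and note that $\Lambda_{0.01}(x_i,Y)\le(\mathbf G^{-1})_{ii}$ for $x_i\in Z$. We obtain
$$\mathbf K^{-1}\preceq4t^{-1}\mathbf I+\operatorname{diag}(\Delta_i),\qquad\Delta_i=2t^{-1}(\mathbf G^{-1})_{ii}\,r_i\,\mathbf 1\{x_i\in W\}.\tag{3.8}$$
Set $\Delta_j'=\sum_i\Delta_ir_i\mathbf K_{ij}\ge\Delta_j$. Exchangeability, Hölder's inequality and (3.7) give
$$\mathbb E\Delta_1'\le\mathbb E[\Delta_1r_1^2]\le e^{Cd}\,\mathbb P(x_1\in W)^{1/4}\le d^{-cd}.$$

*Step 3: passage to $P$.* Accept each uniform point $x$ independently with probability $p(x)/A$. The number accepted is binomial with mean at least $2n$, so it is at least $n$ with probability at least $1/2$. Conditionally on this event, the first $n$ accepted points are i.i.d. from $P$, and we take them as our sample. Inequality (3.8) is equivalent to a diagonal lower bound on $\mathbf K$, so it passes to this subsample with the same $\Delta_i$.

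The variable $\Delta_j'$ is a rotation-invariant function of the uniform sample, and hence is independent of $x_j$. Summing over the subsample, and paying a factor $2$ for the conditioning, we find
$$\mathbb E\sum_j\Delta_j'\,g(x_j)^2\le2n'A^{-1}\|g\|^2\,\mathbb E\Delta_1'\le nd^{-cd}\|g\|^2.\tag{3.9}$$
By Cauchy–Schwarz, $\zeta_i^2\le2r_i\sum_j\mathbf K_{ij}g(x_j)^2+2h(x_i)^2$. Therefore
$$\sum_i\Delta_i\zeta_i^2\le2\sum_j\Delta_j'\big(g(x_j)^2+h(x_j)^2\big),$$
and (3.4) follows from (3.8) and (3.9).

*Step 4: counting small eigenvalues.* Let $k'$ be the part of the spherical harmonic expansion of $k$ with $n\lambda_\ell\le Me^{-0.498d}$. Apply Lemma A.3 to $\mu$ with $s=1.001$. The omitted eigenvalues, counted with multiplicity, sum to at most
$$\big(2D^{3/2}e^{0.498d}\big)^{0.001}\,1.001^{-d/2}\le1/4 .$$
Thus the matrix $\mathbf K'\preceq\mathbf K$ of $k'$ has a constant diagonal of at least $3/4$. Its off-diagonal entries have second moment at most $AMe^{-0.498d}/n$.

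Each eigenvalue of $\mathbf K'$ below $1/2$ contributes at least $1/16$ to the squared Hilbert–Schmidt norm of the off-diagonal part. Hence $\mathbb E\operatorname{rank}\mathbf E\le16ne^{-0.373d}$. By (3.8),
$$\operatorname{tr}(\mathbf E\mathbf K^{-1})\le4t^{-1}\operatorname{rank}\mathbf E+\sum_i\Delta_i .$$
Using (3.9) with $g=1$ gives (3.5). ∎

### 3.4 The Variance at Wide Bandwidths

**Theorem 3.6 (Wide Bandwidths).** *Suppose that $A^{-1}\le p\le A$ with $A\le e^{d/10^4}$. If $n$ is sufficiently large in terms of $d$, then $\mathcal V\ge e^{-0.225d}$ for every $\beta$ with $M\ge e^{0.124d}$.*

*Proof.* For a degree $\ell$, let $\boldsymbol\Psi\in\mathbb R^{n\times J_\ell}$ contain the sample values of the orthonormal harmonics of degree at most $\ell$. Each row has squared norm $J_\ell$. Let $\mathbf L$ be the diagonal matrix of the corresponding eigenvalues, and set
$$\mathbf K_\ell=\boldsymbol\Psi\mathbf L\boldsymbol\Psi^T,\qquad\mathcal D_\ell=\mathbb E\operatorname{tr}(\mathbf K^{-1}\mathbf K_\ell).$$
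The eigenvalues decrease with the degree by Lemma A.2, so $\lambda_\ell\boldsymbol\Psi\boldsymbol\Psi^T\preceq\mathbf K_\ell\preceq\mathbf K$. The harmonic coefficients of $\hat f$ up to degree $\ell$ are $\mathbf L\boldsymbol\Psi^T\mathbf K^{-1}\mathbf y$. By Cauchy–Schwarz,
$$\mathcal V\ge A^{-1}\,\mathbb E\|\mathbf L\boldsymbol\Psi^T\mathbf K^{-1}\|_F^2\ge\frac{\mathcal D_\ell^2}{AnJ_\ell}.\tag{3.10}$$
Write $M=e^{\theta d}$. Stirling's formula gives
$$\frac{(sd\beta)^{d/2}}{d!}=d^{O(1)}(es)^{d/2}\,\frac nM\qquad(s>0).\tag{3.11}$$

*Case 1: $0.124\le\theta\le0.7$.* Here $\beta\to\infty$ with $n$. Take $\ell=\lceil\sqrt{sd\beta}\rceil$, with $s=1/2$ if $\theta\le0.3$ and $s=1$ otherwise. By Lemma A.2 and (3.11),
$$J_\ell/n=d^{O(1)}(es)^{d/2}/M,\qquad n\lambda_\ell\ge\tfrac12Me^{-sd/2}.$$
In particular, $J_\ell\lambda_\ell\ge d^{-C}$ when $s=1$. When $s=1/2$, we have $J_\ell\lambda_\ell^2\ge d^{-C}M2^{-d/2}/n\ge d^{-C}\operatorname{tr}T_\mu^2$.

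The operator $\sum_\psi p\psi\otimes p\psi$, summed over the harmonics in $\boldsymbol\Psi$, has rank at most $J_\ell$ and norm at most $A^2$ on $L^2(\mu)$. Since $\operatorname{tr}T_\mu=1$, it follows that
$$\mathbb E\operatorname{tr}(\boldsymbol\Psi^T\mathbf K\boldsymbol\Psi)\le nJ_\ell+n^2A^2\min\Big(1,\sqrt{J_\ell\operatorname{tr}T_\mu^2}\Big)\le nJ_\ell\big(1+A^2d^Cn\lambda_\ell\big).$$
Cauchy–Schwarz gives $\mathcal D_\ell\ge\lambda_\ell(nJ_\ell)^2/\mathbb E\operatorname{tr}(\boldsymbol\Psi^T\mathbf K\boldsymbol\Psi)$. Inserting this in (3.10),
$$\mathcal V\ge\frac{J_\ell\min(1,n\lambda_\ell)^2}{d^CA^5n}\ge\frac1{d^CA^5}\exp\left(d\left[\frac{\log(es)-s}2-\Big|\theta-\frac s2\Big|\right]\right).$$
The bracket is at least $-0.223$ in the first range of $\theta$ and at least $-0.2$ in the second. This proves the claim in Case 1.

*Case 2: $\theta>0.7$.* Let $\ell$ be the least degree with $J_\ell\ge16An$, and let $\ell'=\lceil1.1\ell\rceil$. Since $\frac12\log(1.4e)<0.7$, (3.11) forces $\ell^2\ge1.4d\beta$. For large $n$ and $j\ge\ell$, Lemma A.2 gives
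$$\lambda_{j+1}/\lambda_j\le(1+1.4d/j)^{-1}\le(1+1/j)^{-1.3d}.$$
Using $N_j\le3j^{d-1}/(d-1)!$, we obtain
$$\sum_{j>\ell'}N_j\lambda_j\le10\cdot1.1^{-0.3d}J_\ell\lambda_\ell\le J_\ell\lambda_\ell/8.\tag{3.12}$$

The matrix $\boldsymbol\Psi\boldsymbol\Psi^T$ has diagonal $J_\ell$, and its other entries have second moment at most $AJ_\ell$. As in Step 4 above, the expected number of eigenvalues of $\mathbf K$ below $J_\ell\lambda_\ell/2$ is at most $4An^2/J_\ell\le n/4$.

Expand $\operatorname{tr}(\mathbf K^{-1}(\mathbf K-\mathbf K_{\ell'}))$ in an eigenbasis of $\mathbf K$. Each of these small eigenvalues contributes at most $1$. By (3.12), the others contribute at most $n/4$ in total. Thus $\mathcal D_{\ell'}\ge n/2$. For large $n$ we have $J_{\ell'}\le32An\cdot1.1^d$, so (3.10) gives $\mathcal V\ge1.1^{-d}/(128A^2)\ge e^{-0.225d}$. ∎

### 3.5 Proof of Main Results

*Proof of Theorem 2.3.* Define $S\mathbf v=\sum_jv_jk(\cdot,x_j)$ and $U=S\mathbf K^{-1}$ as maps into $L^2(P)$. Then $\mathcal B=\mathbb E\|Uf(X)-f\|^2$ and $\mathcal V=\mathbb E\|U\|_F^2$.

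Put $Q=AM2^{-d/2}$. By (A.2), $n\int k(x,x')^2dP(x')\le Q$ for every $x$, and the operator norm of $T$ is at most $AM/n$. The inclusion $\iota:\mathcal H_1\to L^2(P)$ satisfies $\iota\iota^*=T$, so
$$\|U\mathbf v\|^2\le\frac{AM}n\,\mathbf v^T\mathbf K^{-1}\mathbf v.\tag{3.13}$$

For the bias, let $g=(I+nT)^{-1}f$ and $\boldsymbol\zeta=\mathbf Kg(X)-f(X)$. Since $f=g+nTg$,
$$Uf(X)-f=-g+\big(Sg(X)-nTg\big)-U\boldsymbol\zeta .$$
The middle term is a sum of $n$ independent centered functions, so its mean squared norm is at most $Q\|g\|^2$. Also,
$$\zeta_1=\sum_{j\ge2}\big(k(x_1,x_j)g(x_j)-Tg(x_1)\big)-Tg(x_1).$$
Conditioning on $x_1$ and using Jensen's inequality gives $\mathbb E\zeta_1^2\le Q\|g\|^2$. By (3.13), (3.4) and $\|f\|\le(1+AM)\|g\|$,
$$\mathbb E\|U\boldsymbol\zeta\|^2\le\big(4AMQ/t+d^{-cd}\big)\|g\|^2 .$$
Under (2.1), $AMQ/t\le e^{-0.07d}$. The triangle inequality now gives $|\sqrt{\mathcal B}-\|g\||\le e^{-cd}\|g\|$, which proves the first claim.

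For the variance, note that $\mathbb E\|S\|_F^2=n\operatorname{tr}T^2\le Q$. Let $\varepsilon=e^{-d/30}$, and let $\Pi$ be the spectral projection of $T$ onto its eigenvalues above $\varepsilon/n$. We decompose
$$U-S=\Pi U-\Pi S+(I-\Pi)U(\mathbf I-\mathbf K).$$
Lemma A.3 with $s=3$ gives
$$\mathbb E\|\Pi S\|_F^2\le\varepsilon^{-1}n^2\operatorname{tr}T^3\le4D^3\varepsilon^{-1}(AM)^23^{-d/2}\le e^{-cd}Q .$$
Splitting along $\mathbf I-\mathbf E$ and $\mathbf E$, and using (3.13) on the second part,
$$\mathbb E\|\Pi U\|_F^2\le4\,\mathbb E\|\Pi S\|_F^2+AM\,\Xi .$$
Finally, (3.13) holds for $(I-\Pi)U$ with $\varepsilon$ in place of $AM$. Hence
$$\mathbb E\|(I-\Pi)U(\mathbf I-\mathbf K)\|_F^2\le\frac\varepsilon n\,\mathbb E\big[2\|\mathbf K-\mathbf I\|_F^2+\operatorname{tr}(\mathbf E\mathbf K^{-1})\big]\le\varepsilon(2Q+\Xi).$$
Since $\frac12\log2<0.347$, (3.5) gives $\Xi\le e^{-cd}2^{-d/2}$. Therefore $\mathbb E\|U-S\|_F^2\le e^{-cd}(1+AM)2^{-d/2}$, and the second claim follows from the triangle inequality. ∎

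*Proof of Theorem 2.1.* Theorem 2.3 gives $\mathcal V\le2e^{d/8}2^{-d/2}\le e^{-d/5}$ and $\mathcal B\le2\|(I+nT)^{-1}f\|^2$. By the spectral theorem and $p\le A$,
$$\|(I+nT)^{-1}f\|^2\le\min_{h\in\mathcal H_1}\Big(\|f-h\|^2+\frac1n\|h\|_{\mathcal H_1}^2\Big)\le A\sum_\ell\frac{\|f_\ell\|_\mu^2}{1+An\lambda_\ell}.$$
It remains to bound $An\lambda_\ell$ from below for $\ell\le\ell_0$.

By Stirling's formula, $\beta=(1+o(1))e^{-5/4}d(An)^{2/d}$ as $d\to\infty$. Thus $\beta\ge0.285\,dn^{2/d}\ge1.14d$. A Gamma variable with shape $d/2$ is at most $d/2$ with probability at least $1/2$, so (A.1) gives
$$An\lambda_0\ge\tfrac12e^{d/8}\Big(1-\frac d{4\beta}\Big)^{d/2}\ge\tfrac12e^{0.0012d}.$$
For $\ell\le\ell_0$ we have $\ell(\ell+d)/(2\beta)\le0.0002d$. Lemma A.2 then gives $An\lambda_\ell\ge\frac12e^{d/1000}$, which completes the proof. ∎

*Proof of Theorem 2.2.* Let $c_1$ be the constant $c$ of Theorem 2.3, and take $c_0=\min(c_1/2,10^{-4})$. Put
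$$a=\int\frac{f^2}p\,d\mu,\qquad b=\sigma^22^{-d/2}\int p^2d\mu .$$
The function $m\mapsto am^{-2}+bm$ attains its minimum $\mathcal R_*$ at $m_*=(2a/b)^{1/3}$. The assumptions give
$$e^{0.11d}\le m_*\le e^{0.12d},\qquad\mathcal R_*\le\sigma^2e^{-0.23d}.$$

Consider any sequence of bandwidths, indexed by $n$. If $M\ge e^{0.124d}$ and $n$ is large, then Theorem 3.6 gives $\mathcal R\ge\mathcal R_*$. Otherwise (2.1) holds, and we may pass to a subsequence on which $M\to m\in[0,e^{0.124d}]$.

Along this subsequence $\beta\to\infty$, so $nT_\mu\to mI$ strongly by Lemma A.2. Since $Tg=T_\mu(pg)$, the operators $nT$ converge strongly to multiplication by $mp$. Their resolvents are uniformly bounded and therefore also converge strongly. The same argument applies to the operator of $k^2$, whose ratio is $M2^{-d/2}$. Hence
$$\|(I+nT)^{-1}f\|^2\to\int\frac{f^2p}{(1+mp)^2}\,d\mu,\qquad\sigma^2n\operatorname{tr}T^2\to bm .$$

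If $m\le e^{d/10}$, the first limit is at least $\frac14\sigma^2A^{-4}e^{-d/5}\ge2\mathcal R_*$, so $\liminf\mathcal R\ge\mathcal R_*$.

If $m>e^{d/10}$, the first limit is $(1+O(Ae^{-d/10}))\,am^{-2}$. The variance error in Theorem 2.3 contributes at most $2Ae^{-c_1d}bm$. Every limit point of $\mathcal R$ is thus within a factor $1\pm e^{-cd}$ of $am^{-2}+bm$. This proves the lower bound, and the choice $M=m_*$ for all $n$ proves the upper bound. ∎

## 4 Summary

With a tuned bandwidth, Gaussian kernel interpolation on the sphere overfits benignly in every diverging dimension $d\le\log_2n$. In a large fixed dimension, its optimal excess risk is an explicit multiple of $2^{-d/3}$. Both facts follow from bounds on the inverse kernel matrix that hold even when its smallest eigenvalue tends to zero. We have not optimized the constants, and the threshold $d_0$ given by the proof is very large. The lower bound covers bandwidths that depend on $n$, $P$, $f$ and $\sigma$, but not bandwidths selected from the realized sample.

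## A Useful Lemmata

**Lemma A.1 (Distances).** *Let $d\ge2$ and let the sample be uniform. For $\varphi\ge0$, conditionally on any value of $x_1$,*
$$n\,\mathbb E\varphi(u_{12})=\frac M{\Gamma(d/2)}\int_0^{2\beta}\varphi(u)\,u^{d/2-1}\Big(1-\frac u{2\beta}\Big)^{d/2-1}du.\tag{A.1}$$
*Consequently, for $a,s>0$ and integers $m\ge1$,*
$$n\,\mathbb Ee^{-au_{12}}\le Ma^{-d/2},\qquad n\,\mathbb P(u_{12}\le s)\le M(2es/d)^{d/2},\tag{A.2}$$
$$\mathbb E\Big(\sum_{j=1}^ne^{-au_{1j}}\Big)^m\le\big(m+Ma^{-d/2}\big)^m.\tag{A.3}$$

*Proof.* The distance $r=\|x_1-x_2\|_2$ has density $|\mathbb S^{d-1}||\mathbb S^d|^{-1}r^{d-1}(1-r^2/4)^{d/2-1}$, which gives (A.1). Dropping the last factor gives (A.2). For (A.3), expand the power and sum over one index at a time. At most $m$ choices equal $1$ or repeat an earlier index, and each contributes a factor at most $1$. The other choices give independent factors whose means sum to at most $Ma^{-d/2}$. ∎

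**Lemma A.2 (Eigenvalues).** *For all $\ell\ge0$,*
$$\lambda_\ell\ge\lambda_0\,e^{-\ell(\ell+d)/(2\beta)},\qquad\lambda_{\ell+1}\le(1+\ell/\beta)^{-1}\lambda_\ell .$$
*For fixed $d\ge2$, we have $n\lambda_0/M\to1$ as $\beta\to\infty$. Also $N_\ell\sim2\ell^{d-1}/(d-1)!$ and $J_\ell\sim2\ell^d/d!$ as $\ell\to\infty$.*

*Proof.* Up to a factor independent of $\ell$, $\lambda_\ell$ is the modified Bessel function $I_{\ell+(d-1)/2}(\beta)$ [17]. For $\alpha\ge0$, the bounds of [1] imply
$$e^{-(\alpha+1)/\beta}\le\frac{\beta}{\alpha+1+\sqrt{\beta^2+(\alpha+1)^2}}\le\frac{I_{\alpha+1}(\beta)}{I_\alpha(\beta)}\le\frac\beta{\beta+\alpha}.$$
This gives both inequalities. The limit of $n\lambda_0/M$ follows from (A.1), and the remaining claims follow from $J_\ell=\binom{\ell+d}d+\binom{\ell+d-1}d$. ∎

The last lemma uses the Kato–Seiler–Simon inequality [21, Theorem 4.1]. For $r\ge2$, the $r$-th power of the Schatten $r$-norm of $g(x)h(-\mathrm i\nabla)$ on $L^2(\mathbb R^d)$ is at most $(2\pi)^{-d}\int|g|^r\int|h|^r$.

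**Lemma A.3 (Traces).** *If $p\le A$ and $s\ge1$, then $\operatorname{tr}T^s\le(2D^{3/2}AM/n)^{s-1}s^{-d/2}$.*

*Proof.* The operator $T$ has the same nonzero spectrum as $\Sigma=\int k(\cdot,x)\otimes k(\cdot,x)\,dP(x)$ on $\mathcal H_1$. Partition the sphere into $2D$ cells $\Omega$ according to the index and sign of the coordinate of largest magnitude. Write $\Sigma=\sum_\Omega\Sigma_\Omega$ accordingly. The triangle inequality for Schatten norms gives $\operatorname{tr}\Sigma^s\le(2D)^{s-1}\sum_\Omega\operatorname{tr}\Sigma_\Omega^s$.

Each cell is the graph of a function $\gamma$ over a subset of $\mathbb R^d$, with $|\gamma|\ge D^{-1/2}$. The restriction of $P$ to the cell therefore projects to a density $q\le A\sqrt D/|\mathbb S^d|$ with integral $P(\Omega)$. Then $\Sigma_\Omega$ has the same nonzero spectrum as the operator on $L^2(\mathbb R^d)$ with kernel
$$\sqrt{q(z)}\,e^{-\beta\|z-z'\|_2^2/2}\sqrt{q(z')}\;\mathbb E\,e^{\mathrm i\omega(\gamma(z)-\gamma(z'))},\qquad\omega\sim\mathcal N(0,\beta).$$
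This is an average of unitary conjugates of $BB^*$, where $B=\sqrt q\;h(-\mathrm i\nabla)$ and $h(\xi)^2=(2\pi/\beta)^{d/2}e^{-\|\xi\|_2^2/(2\beta)}$. Convexity and the Kato–Seiler–Simon inequality with $r=2s$ give
$$\operatorname{tr}\Sigma_\Omega^s\le\Big(\frac{2\pi}\beta\Big)^{(s-1)d/2}s^{-d/2}\int q^s\le P(\Omega)\Big(\frac{\sqrt D\,AM}n\Big)^{s-1}s^{-d/2}.$$
Summing over the cells completes the proof. ∎
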